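# ON THE FEASIBLE PARAMETER VALUES OF A ONE-PARAMETER INTEGER PROGRAM WITH EQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider systems $(A_0+tA_1)x=b_0+tb_1$ in non-negative integer variables, with rational data and one real parameter $t$. The sets that occur as sets of feasible parameter values are determined completely. Apart from the real line, they are the finite unions of sets of two kinds: residue classes of rational numbers in intervals with algebraic or infinite endpoints, and forward orbits of rational numbers under elements of $SL_2(\mathbb Z)$. This description can be computed from the data, and a rational linear function of $x$ can be optimized over all feasible pairs $(t,x)$. The description and the algorithms extend to polynomial dependence on a rational parameter. The existence of a feasible real parameter becomes undecidable if the data are quadratic in $t$ or lie in $\mathbb Z[\sqrt2]$. An algorithm for the corresponding inequality systems would make Roth's theorem effective.

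AMS Subject Classification - 90C10, 90C31, 11D59, 11U05

Key Words - Integer programming, Sensitivity analysis, Parametric constraint matrix, Decidability

## 1. Introduction

Sensitivity analysis asks how the solutions of a program respond to a change in its data. With this application among others in view, Meyer and Wage [17] proved that the non-negative integer solutions of any system of real linear equations have a polyhedral convex hull. They did so by splitting the equations into rational ones. The splitting depends discontinuously on the data, however, and does not describe what happens when the constraint matrix moves. This paper studies that question for the family

$$S(t)\equiv\{x \mid A(t)x=b(t),\ x\ge 0,\ x \text{ integer}\}, \tag{1}$$

where $A(t)$ is an $m\times n$ matrix and $b(t)$ an $m$-vector of polynomials in one parameter $t$ with rational coefficients. No bounds on the variables are assumed. The family is called *affine* if the polynomials have degree at most one. This is the usual model of data perturbed in a fixed direction (see [4] for linear programs).

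The case of an *integer* parameter is well understood. The existence of a feasible parameter value is decidable [5], [13], and the problem is in NP [15]. Feasibility is eventually periodic in $t$, and solution counts and optimal values are eventually quasi-polynomial [3], [7], [8], [20]. These results do not cover a parameter that varies over an interval. A fraction $t=p/q$ carries two independent integers, and with two integer parameters feasibility is in general undecidable (see Section 5, and [2] for related hardness results). Moreover, affine families already encode Thue equations (Example 2). We know of no earlier decision procedure or structure theorem for (1) with a rational or real parameter.

It will be shown that the rational $t$ with $S(t)\neq\emptyset$ form a computable finite union of residue classes in intervals and of orbits under elements of $SL_2(\mathbb Z)$ (Theorem 3). Every such union arises from an affine family, and the real line is the only other set of feasible real parameters that an affine family can have (Theorem 4). It follows that a rational linear objective can be optimized over $x$ and $t$ together, with $t$ rational or, in the affine case, real (Theorem 5). No claim of efficiency is made for the algorithms.

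The main step is a bound on the integer solutions that is uniform in $t$ outside finitely many orbits (Theorem 1). It shows in particular that the splitting of [17], which holds at every transcendental $t$, also holds at every rational $t$ with $S(t)$ finite, apart from finitely many orbits. As in [17], the argument depends on the constraints being equations. The inequality-constrained case is left open, and Section 5 identifies an obstacle to settling it.

## 2. A Uniform Bound

The aim of this section is to bound, independently of $t$, those variables that are bounded in the linear programming relaxation of (1). (The equation $tx=1$ shows that some parameter values must be excluded.) By clearing denominators, we assume that the polynomials in (1) have integer coefficients. We use the following notation:

$$K(t)\equiv\{x\in\mathbb R^n \mid A(t)x=0,\ x\ge0\},$$

$$J(t)\equiv\{j \mid x_j=0 \text{ for all } x\in K(t)\},$$

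$$S^*\equiv\{x \mid A(t)x=b(t)\text{ identically in } t,\ x\ge 0,\ x\text{ integer}\},$$

$$F\equiv\{t\in\mathbb Q \mid S(t)\ne\emptyset\}.$$

A fraction written $p/q$ is in lowest terms with $q>0$. A matrix $\gamma\in SL_2(\mathbb Z)$ acts on the vectors $(p,q)^T$, and hence on $\mathbb Q\cup\{\infty\}$. An *orbit* is a subset of $\mathbb Q$ of the form

$$\{\gamma^k(t_0)\mid k=0,1,2,\dots\},\qquad \gamma\in SL_2(\mathbb Z),\quad \operatorname{tr}\gamma\ge2 .$$

The identity matrix is allowed, so single points are orbits. A finite union of orbits is called an *exceptional set*.

A non-constant sequence $\gamma^k(t_0)$ has distinct terms and converges to a fixed point of $\gamma$, so an exceptional set has only finitely many accumulation points. If such a sequence passes through $\infty$, it does so once, at a computable index, and its remaining terms form an exceptional set.

A *form* is a homogeneous polynomial in $p,q$ with integer coefficients. Forms are *coprime* if no factor of positive degree is common to all of them. Factors are always taken primitive, so that cofactors have integer coefficients by Gauss's lemma. To *homogenize* a system is to substitute $t=p/q$ and multiply by a power of $q$ that turns all the data into forms of one degree.

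The first two lemmas are classical. We give the arguments because their effective versions are needed.

**Lemma 1:** Let $g_1,\dots,g_s$ be coprime forms. One can compute a positive integer $M$ such that $\gcd_i g_i(p,q)$ divides $M$ for all coprime integers $p,q$. If the forms all have degree $d$, one can also compute $\kappa>0$ such that

$$\max_i|g_i(p,q)|\ge\kappa\max(|p|,|q|)^d .$$

**Proof:** Apply the Euclidean algorithm to the polynomials $g_i(t,1)$ and to the polynomials $g_i(1,t)$. Clearing denominators and homogenizing gives identities

$$\sum_i u_ig_i=Mq^e,\qquad \sum_i v_ig_i=Mp^e,$$

where $u_i,v_i$ are forms of degree $e-\deg g_i$. Both assertions follow. ∎

**Lemma 2:** Let $g$ be a non-zero form of positive degree, and let $M$ be a positive integer. The fractions $p/q$ with $|g(p,q)|\le M$ lie in a computable exceptional set.

**Proof:** Only finitely many fractions satisfy $g(p,q)=0$. Let $f$ be an irreducible factor of $g$ of positive degree. Every other fraction in question satisfies $f(p,q)=v$ for an integer $v$ with $0<|v|\le M$. Fix $v$.

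If $\deg f\ge3$, Baker's theorem [1] gives a computable bound on all integer solutions of $f(p,q)=v$. If $f$ is a definite quadratic form, such a bound is immediate.

Suppose that $f=f_0(p-\alpha q)(p-\alpha' q)$ is an indefinite quadratic form. A non-trivial solution of Pell's equation gives an automorph $\gamma\in SL_2(\mathbb Z)$ of trace at least $3$, which multiplies the two linear factors by $\varepsilon$ and $\varepsilon^{-1}$ for some $\varepsilon>1$. A power of $\gamma$ carries any solution to one with $1\le|p-\alpha q|<\varepsilon$. Both linear factors are then bounded, which leaves a computable finite set of pairs. All solutions lie on the orbits of these pairs under $\gamma$ and $\gamma^{-1}$.

Finally, suppose that $f=f_0p+f_1q$. The map

$$\gamma:(p,q)\mapsto(p,q)+f(p,q)\,(f_1,-f_0)$$

has determinant $1$ and trace $2$, and it translates the line $f=v$ by $v(f_1,-f_0)$. The integer points of this line lie on the orbits of $|v|$ of them under $\gamma$ and $\gamma^{-1}$. ∎

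**Theorem 1:** For every family (1), one can compute an integer $B$ and an exceptional set $X$ such that

$$x_j\le B\qquad\text{whenever } t\in\mathbb Q\setminus X,\ \ x\in S(t),\ \ j\in J(t).$$

**Proof:** We use induction on $n$, the case $n=0$ being trivial. Let $r$ be the rank of $A(t)$ over the field $\mathbb Q(t)$. If $r=0$, then $J(t)$ is always empty. Otherwise choose $r$ independent rows, and denote the corresponding subsystem by $\hat A(t)x=\hat b(t)$. Place in $X$ the finitely many rationals at which the rank of $\hat A(t)$ is less than $r$. At every other $t$, the matrices $A(t)$ and $\hat A(t)$ have the same null space.

For each set $Q$ of $r-1$ column indices, every $x\in S(t)$ satisfies

$$\sum_{i=1}^n\det[\hat A_Q(t),\hat A_i(t)]\;x_i=\det[\hat A_Q(t),\hat b(t)]. \tag{2}$$

Discard those $Q$ for which the left side vanishes identically. For each remaining $Q$, homogenize (2) and cancel the greatest common factor of its $n+1$ forms. This gives

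$$\sum_{i=1}^n y_i(p,q)\,x_i=\beta(p,q), \tag{3}$$

where $y_1,\dots,y_n,\beta$ are coprime forms of one degree. At any $t=p/q$ where the coefficients on the left of (2) are not all zero, (3) is a non-zero multiple of (2). The sets $Q$ are of two types.

(i) *The forms $y_1,\dots,y_n$ have a common factor $g$ of positive degree.* Then $g$ and $\beta$ are coprime. If (3) has an integer solution, $g(p,q)$ divides $\beta(p,q)$, so $|g(p,q)|$ is bounded by Lemma 1. By Lemma 2, the fractions at which (3) has an integer solution lie in a computable exceptional set. Add this set to $X$.

(ii) *The forms $y_1,\dots,y_n$ are coprime.* By Lemma 1 there is a computable integer $C$ such that, for all $p,q$,

$$|\beta(p,q)|\le C\max_i|y_i(p,q)| . \tag{4}$$

Take one $C\ge0$ that serves for all $Q$ of type (ii).

For each index $i$ and each $v\in\{0,\dots,C\}$, setting $x_i=v$ in (1) gives a family in $n-1$ variables. Apply the induction hypothesis to these finitely many families. Add their exceptional sets to $X$, and let $B$ be the largest of their bounds and $C$.

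Now let $t=p/q\notin X$, $x\in S(t)$ and $j\in J(t)$. By Farkas' lemma there is a row vector $\lambda$ such that $\lambda\hat A(t)$ is non-negative and has a positive $j$th component. The cone $\{\lambda\mid\lambda\hat A(t)\ge0\}$ is therefore non-zero. It contains no line, since $\hat A(t)$ has rank $r$. Hence it has an extreme ray, which is orthogonal to $r-1$ linearly independent columns of $\hat A(t)$. Let $Q$ index these columns.

The functional $\det[\hat A_Q(t),\,\cdot\,]$ is a non-zero multiple of a generator of that ray. Thus the coefficients on the left of (2) are not all zero, and no two of them have opposite signs. The same holds for (3), and $x$ satisfies (3). Since $t\notin X$, the set $Q$ is of type (ii).

Choose $i$ with $|y_i(p,q)|$ maximal. There is no cancellation on the left of (3), so (4) gives $x_i\le C$. If $i=j$, we are done. Otherwise the remaining coordinates of $x$ solve one of the smaller families. A vector in the cone $K(t)$ of that family, extended by a zero, lies in the original $K(t)$. Hence $j$ also belongs to the set $J(t)$ of the smaller family, and $x_j\le B$ by induction. ∎

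For transcendental $t$, the powers of $t$ are rationally independent, so the argument of [17] gives $S(t)=S^*$. Theorem 1 yields a counterpart for rational $t$.

**Corollary 1:** For every rational $t$ outside a computable exceptional set, $S(t)$ is either infinite or equal to $S^*$.

**Proof:** We always have $S^*\subseteq S(t)$. If $t$ is rational and $S(t)$ is finite and non-empty, the rational cone $K(t)$ must be $\{0\}$. For $t\notin X$ it follows that $S(t)\subseteq\{0,\dots,B\}^n$. A point of this box that is not in $S^*$ belongs to $S(t)$ only at roots of a non-zero polynomial. Add the rational roots of these finitely many polynomials to $X$. ∎

**Example 1:** Consider the knapsack equation

$$t^2x_1+tx_2+x_3=t^2+t+1,\qquad t=p/q>0,$$

for which $S^*=\{(1,1,1)\}$. For any solution, the polynomial $(x_1-1)z^2+(x_2-1)z+(x_3-1)$ factors as $(qz-p)(uz+v)$ with $u,v$ integer. Its coefficients $qu$, $qv-pu$ and $-pv$ are at least $-1$. If $p,q\ge2$, this forces $u=v=0$. Further solutions do exist on the two orbits $\{1,2,3,\dots\}$ and $\{1,\frac12,\frac13,\dots\}$, namely $(0,k+1,1)$ at $t=k$ and $(1,k+1,0)$ at $t=1/k$.

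**Example 2:** Let $f=\sum_{i=0}^d f_ip^iq^{d-i}$ be a form of positive degree, and consider the affine family

$$x_{i+1}=tx_i\quad(0\le i<d),\qquad \sum_{i=0}^d f_ix_i=1 .$$

A solution has $t=p/q\ge0$ and $x_i=wp^iq^{d-i}$, where $w$ is a positive integer with $wf(p,q)=1$. Thus $F$ consists of the non-negative fractions with $f(p,q)=1$. For $f=p^2-2q^2$, this is the orbit $\frac32,\frac{17}{12},\frac{99}{70},\dots$ of $t\mapsto(3t+4)/(2t+3)$. For irreducible $f$ of higher degree, computing $F$ means solving a Thue equation.

## 3. Periodicity Along an Orbit

We next analyze (1) on the orbits excluded in Theorem 1. Three known results are used.

First, let $A$ and $b$ be integer, and let $\Delta\ge1$ bound the absolute values of the minors of $[A,b]$. Then the extreme points of the convex hull of the non-negative integer solutions of $Ax=b$ have coordinates at most $(n+1)\Delta$ [19, Theorem 17.1].

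Second, Presburger arithmetic is decidable, and a set of natural numbers defined in it is eventually periodic, with computable period and threshold [11].

Third, by Büchi's theorem [6], the same two assertions hold for WS1S. This is the theory of the natural numbers with successor and order, in which one may quantify over numbers and over finite sets of numbers.

(The first case of the following proof is the known digit method for integer parameters [3], [8]. The second adapts two ideas from the theory of numeration systems: bounded carries in a Pisot base [9], and the folding of a two-sided expansion [10].)

**Theorem 2:** Let $t_k=\gamma^k(t_0)$, $k\ge0$, be an orbit.

(a) The set $\{k\mid S(t_k)\ne\emptyset\}$ is eventually periodic, with computable period and threshold.

(b) If the coordinate $x_j$ is bounded on each $S(t_k)$, one can decide whether it is bounded on $\bigcup_kS(t_k)$.

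**Proof:** Let $\tau=\operatorname{tr}\gamma$, $t_0=p_0/q_0$ and $(p_k,q_k)^T=\gamma^k(p_0,q_0)^T$. Homogenize (1) and evaluate at $(p_k,q_k)$. This gives an integer system defining $S(t_k)$. Let $\Delta_k$ be the maximum of $1$ and the absolute values of its minors.

We shall encode a subset of $S(t_k)$ that contains all extreme points of $\operatorname{conv}S(t_k)$. If $S(t_k)$ is non-empty, so is this subset, and under the hypothesis of (b) it contains a maximizer of $x_j$. The values $k=0,1$ can be treated directly, so assume $k\ge2$.

*Case 1: $\tau=2$.* Here $\gamma^k=I+k(\gamma-I)$, so the data are integer polynomials in $k$. Compute $L$ such that $(n+1)\Delta_k<k^L$ for all $k\ge2$. We encode the solutions of the form

$$x_l=\sum_{i=0}^{L-1}d_{li}k^i,\qquad 0\le d_{li}<k\qquad(l=1,\dots,n).$$

Each equation becomes $\sum_{i=0}^Ne_ik^i=0$, where the $e_i$ are affine functions of the digits with fixed integer coefficients. In particular $|e_i|\le Hk$ for a computable $H$. The equation holds if and only if there are integer carries $c_i$ with

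$$c_0=c_{N+1}=0,\qquad e_i+c_i=kc_{i+1}\quad(0\le i\le N).$$

By induction, $|c_i|\le2H$. For each of the finitely many choices of carries, all conditions are linear in $k$ and the digits. The encoded solutions are thus described by a Presburger formula, which proves (a).

Under the hypothesis of (b), $x_j$ is unbounded if and only if for every $s_0$ there is an encoded solution with $k\ge s_0$ in which either $d_{j0}\ge s_0$ or $d_{ji}\ne0$ for some $i\ge1$. This is a Presburger sentence.

*Case 2: $\tau\ge3$.* Let $\varepsilon>1$ be the larger root of the irreducible polynomial $z^2-\tau z+1$. Define

$$U_0=0,\qquad U_1=1,\qquad U_{i+1}=\tau U_i-U_{i-1}. \tag{5}$$

Then $U_i=(\varepsilon^i-\varepsilon^{-i})/(\varepsilon-\varepsilon^{-1})$, and $2U_i\le U_{i+1}\le\tau U_i$ for $i\ge1$. Since $\Delta_k$ grows at most exponentially, we can compute $L$ with $(n+1)\Delta_k<U_{Lk+1}$ for all $k\ge2$. We encode the solutions of the form

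$$x_l=\sum_{i=1}^{Lk}d_{li}U_i,\qquad0\le d_{li}<\tau .$$

Greedy expansion shows that these include all extreme points. Extend the digits to all $i\in\mathbb Z$ by requiring $d_{l,-i}=-d_{li}$, and $d_{li}=0$ for $i>Lk$. The Laurent polynomial $D_l(z)=\sum_id_{li}z^i$ then satisfies

$$D_l(\varepsilon)=(\varepsilon-\varepsilon^{-1})\,x_l .$$

The numbers $p_k$ and $q_k$ are fixed linear combinations of $\varepsilon^k$ and $\varepsilon^{-k}$ over $\mathbb Q(\varepsilon)$. After multiplication by a fixed positive integer, each equation of the system therefore reads

$$\sum_la_l(\varepsilon,\varepsilon^k)\,x_l=a_0(\varepsilon,\varepsilon^k),$$

where the polynomials $a_l\in\mathbb Z[z,w,w^{-1}]$ do not depend on $k$. This equation says that $P(\varepsilon)=0$, where

$$P(z)=\sum_{l=1}^n a_l(z,z^k)D_l(z)-a_0(z,z^k)(z-z^{-1}).$$

Because $z^2-\tau z+1$ is monic and irreducible, $P(\varepsilon)=0$ holds if and only if

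$$P(z)=(z-\tau+z^{-1})\sum_ic_iz^i \tag{6}$$

for a finitely supported integer sequence $(c_i)$.

The coefficients of $P$ are bounded in absolute value by a computable $H$ that is independent of $k$ and of the digits. At an index where $|c_i|$ is largest, (6) gives $(\tau-2)|c_i|\le H$. Hence $|c_i|\le H$ for all $i$. The support of $(c_i)$ lies between the lowest and highest exponents of $P$, and so in an interval $[-L'k,L'k]$ with $L'$ computable and independent of $k$.

The encoded solutions are thus described by a fixed number of digit and carry sequences with values in a fixed finite set. Each condition on these sequences, including the comparison of coefficients in (6), relates their values at positions obtained from a position $i$ by a bounded number of the operations

$$i\mapsto i\pm1,\qquad i\mapsto i\pm k,\qquad i\mapsto-i,$$

and may test whether such positions are zero or positive. Only positions in $[-L''k,L''k]$ need be consulted, for a computable constant $L''$.

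To express this in WS1S, fix $\eta\in\{0,1\}$ and let $k=2h+\eta$ with $h\ge1$. Every position can be written as $\mu k+\sigma s$ with $|\mu|\le L''$, $\sigma=\pm1$ and $0\le s\le h$. Call $(\mu,\sigma,s)$ a *name* of that position. Names behave as follows.

- The names $(\mu,+,0)$ and $(\mu,-,0)$ denote the same position. If $\eta=0$, so do $(\mu,+,h)$ and $(\mu+1,-,h)$. There are no other coincidences.
- Adding $k$ replaces $\mu$ by $\mu+1$. Negation replaces $(\mu,\sigma)$ by $(-\mu,-\sigma)$.
- Adding $1$ takes $(\mu,+,s)$ to $(\mu,+,s+1)$ for $s<h$, and $(\mu,-,s)$ to $(\mu,-,s-1)$ for $s>0$. If $\eta=1$, it takes $(\mu,+,h)$ to $(\mu+1,-,h)$.
- A position is zero when $\mu=s=0$. It is positive when $\mu>0$, or when $\mu=0$, $\sigma=+$ and $s>0$.

For each sequence, each pair $(\mu,\sigma)$ and each possible value, introduce a set variable. It stands for the set of $s\le h$ such that the sequence takes that value at $(\mu,\sigma,s)$. Require these sets to assign exactly one value to each name, and equal values to names of the same position. By the rules above, the existence of an encoded solution is then a WS1S formula in $h$. Applying Büchi's theorem for both values of $\eta$ proves (a).

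Under the hypothesis of (b), $x_j$ is unbounded if and only if, for some $\eta$ and every $s_0$, there is an encoded solution with $h\ge s_0$ and with $d_{ji}\ne0$ at some position $i>s_0$. The condition $i>s_0$ says that $i$ is positive and has no name $(0,+,s)$ with $s\le s_0$. Unboundedness is therefore expressed by a WS1S sentence. ∎

## 4. The Set of Feasible Parameters

It remains to account for the variables outside $J(t)$. Their sign constraints can be ignored, and their effect on feasibility is described by congruences.

Two fractions $p/q$ and $p_0/q_0$ are *congruent modulo $M$* if $M$ divides $pq_0-p_0q$. Equivalently,

$$(p_0,q_0)\equiv\lambda(p,q)\pmod M$$

for some integer $\lambda$, which is necessarily prime to $M$. (If $up+vq=1$, take $\lambda=up_0+vq_0$.) Thus $\mathbb Q$ is divided into finitely many *residue classes* modulo $M$, and the class of $p_0/q_0$ is

$$\{u/v\mid u\equiv p_0,\ v\equiv q_0\ (\mathrm{mod}\ M),\ v\ge1\}, \tag{7}$$

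where $u/v$ need not be in lowest terms. Every class is dense in $\mathbb R$.

A *window* is the intersection of a residue class with a non-empty open interval whose endpoints are real algebraic numbers or $\pm\infty$.

**Lemma 3:** Let $G$ be the set of rational $t$ at which $A(t)x=b(t)$ has an integer solution, unrestricted in sign. One can compute either an exceptional set containing $G$, or a finite set together with a finite union of residue classes that agrees with $G$ outside that finite set.

**Proof:** If $[A(t),b(t)]$ has larger rank over $\mathbb Q(t)$ than $A(t)$, then $G$ lies among the roots of a non-zero minor. If both ranks are zero, then $G=\mathbb Q$.

Otherwise let $r\ge1$ be the common rank. Choose $r$ independent rows of $A(t)$, and disregard the finitely many $t$ at which they become dependent. The other equations are then redundant. Homogenize the $r$ chosen equations.

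The index in $\mathbb Z^r$ of the lattice spanned by the columns of an integer matrix of rank $r$ is the greatest common divisor of its $r\times r$ minors. The system is solvable precisely when appending the right-hand side leaves this index unchanged.

Write the $r\times r$ minors of the augmented matrix as $gv_1,gv_2,\dots$, where the forms $v_i$ are coprime. The minors of the coefficient matrix are among them, and can be written as $gfu_1,gfu_2,\dots$ with the $u_i$ coprime. At the fractions under consideration $g(p,q)\ne0$, so solvability is equivalent to

$$|f(p,q)|\,\gcd_iu_i(p,q)=\gcd_iv_i(p,q). \tag{8}$$

By Lemma 1, both greatest common divisors divide a computable $M$. If $f$ has positive degree, then (8) implies $|f(p,q)|\le M$, and Lemma 2 gives the first alternative.

Suppose that $f$ is constant. Since both greatest common divisors divide $M$, they are determined by $(p,q)$ modulo $M$. By homogeneity they are unchanged when $(p,q)$ is multiplied by a unit modulo $M$. Hence (8) depends only on the residue class of $p/q$, which gives the second alternative. ∎

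**Theorem 3:** For every family (1), the set $F$ of feasible rational parameters is a finite union of windows and orbits. Such a description can be computed from the data.

**Proof:** Take $B$ and $X$ from Theorem 1. By quantifier elimination over the reals, we can compute finitely many algebraic points that divide the line into open intervals on which $J(t)$ is constant. Add the rational ones among these points to $X$.

Let $I$ be one of the intervals, and let $J$ be the value of $J(t)$ on it. For $v\in\{0,\dots,B\}^J$, let $G_v$ be the set of rational $t$ at which

$$A(t)x=b(t),\qquad x_J=v$$

has an integer solution, the coordinates outside $J$ being unrestricted in sign.

For rational $t\in I$, the rational cone $K(t)$ contains an integer vector that is zero on $J$ and positive elsewhere. Adding a large multiple of this vector to such a solution makes it non-negative. Together with Theorem 1, this gives

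$$\bigcup_v(G_v\cap I)\ \subseteq\ F\cap I\ \subseteq\ X\cup\bigcup_v(G_v\cap I).$$

Apply Lemma 3 to each $G_v$. In the first alternative, add the resulting exceptional set to $X$. In the second, add the resulting finite set to $X$ and cut $I$ at its points. What remains of $G_v\cap I$ is then a finite union of windows.

Doing this for every $I$ produces a finite union $W$ of windows with $W\subseteq F\subseteq W\cup X$. Hence $F=W\cup(F\cap X)$.

By Theorem 2(a), the feasible points of each orbit in $X$ consist of finitely many single points and finitely many sets $\{\gamma^{k_0+kN}(t_0)\mid k\ge0\}$. Each of the latter is an orbit under $\gamma^N$, and all of them can be computed. ∎

(Apart from computability, Theorem 3 also holds for polynomials with arbitrary real coefficients. For rational $t$ and integer $x$, expanding the coefficients in a basis of their rational span splits each equation into equations with rational data, as in [17].)

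The next theorem shows that this description cannot be narrowed, even for affine families.

**Theorem 4:** A subset of $\mathbb R$ has the form $\{t\in\mathbb R\mid S(t)\ne\emptyset\}$ for an affine family with rational data if and only if it is $\mathbb R$ or a finite union of windows and orbits. The passage in either direction is effective.

**Proof:** Let $(A_0+tA_1)x=b_0+tb_1$ with $x$ integer and $t$ irrational. Then $A_0x=b_0$ and $A_1x=b_1$. Thus $S(t)=S^*$ for every irrational $t$. Whether $S^*$ is empty is an ordinary integer feasibility problem. If it is non-empty, every real $t$ is feasible. If it is empty, the feasible real parameters form the set $F$, and Theorem 3 applies.

For the converse, call a set *representable* if it has the stated form. Clearly $\emptyset$ and $\mathbb R$ are representable, and a point $p/q$ is represented by $qt=p$. In a representation we may use unrestricted integer variables, congruences, and rational inequalities that do not involve $t$, since all of these reduce to equations in non-negative integer variables.

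The intersection of two representable sets is obtained by writing their systems in disjoint variables. Their union is represented by

$$A'(t)x'=\lambda' b'(t),\qquad A''(t)x''=\lambda'' b''(t),\qquad\lambda'+\lambda''=1,$$

where $\lambda',\lambda''$ are non-negative integer variables. It is therefore enough to represent residue classes, the rational points of half-lines with algebraic endpoints, and infinite orbits.

*Residue classes.* The class (7) is represented by $u=tv$ together with the conditions on $u$ and $v$ in (7).

*Half-lines.* For a non-constant integer polynomial $g=\sum_{i=0}^d g_it^i$, the set $\{t\in\mathbb Q\mid g(t)>0\}$ is represented by

$$u_0\ge1,\qquad u_{i+1}=tu_i\quad(0\le i<d),\qquad\sum_ig_iu_i\ge1 .$$

Let $g$ be an integer minimal polynomial of the real algebraic number $\alpha$, with $g'(\alpha)>0$. Choose rationals $r<\alpha<r'<r''$ such that $\alpha$ is the only root of $g$ in $(r,r'')$. Then

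$$(\alpha,\infty)=(r',\infty)\cup\{t\in(r,r'')\mid g(t)>0\}.$$

The rational points of this half-line are therefore representable, and $(-\infty,\alpha)$ is handled in the same way.

*Orbits.* Consider an infinite orbit, with $\tau$, $p_k$, $q_k$ and $t_k$ as in Theorem 2. Define $U_k$ by (5), which for $\tau=2$ gives $U_k=k$. By the Cayley–Hamilton theorem, $\gamma^k=U_k\gamma-U_{k-1}I$ for $k\ge1$.

The pairs $(U_k,U_{k-1})$, $k\ge1$, are exactly the integer solutions of

$$y^2-\tau yz+z^2=1,\qquad y>z\ge0$$

(see [16]). Indeed, these pairs are solutions by induction. Conversely, if $z\ge1$, then $(z,\tau z-y)$ is a smaller solution, because $\tau z-y=(z^2-1)/y$. This descent ends at $(1,0)$.

Put $\ell_t(y,z)=y(p_1-tq_1)-z(p_0-tq_0)$. Since $t_1\ne t_0$, this linear function is non-zero for every real $t$. Also $\ell_t(U_k,U_{k-1})=p_k-tq_k$. Consider the following system in non-negative integers:

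$$\ell_t(u_2,u_1)=0,\qquad\ell_t(u_1,u_0)=0,\qquad u_2-\tau u_1+u_0=1,\qquad u_2\ge u_1+1 .$$

At $t=t_k$, $k\ge1$, it has the solution $(u_2,u_1,u_0)=(U_k^2,\,U_kU_{k-1},\,U_{k-1}^2)$.

In any solution, the first two equations imply $u_0u_2=u_1^2$. The third then shows that $u_0$ and $u_2$ are coprime. Hence $(u_2,u_1,u_0)=(y^2,yz,z^2)$ with $y>z\ge0$ and $y^2-\tau yz+z^2=1$. It follows that $(y,z)=(U_k,U_{k-1})$ for some $k\ge1$, and the first equation gives $t=t_k$. Adding the point $t_0$ completes the representation. ∎

The results so far also settle the associated optimization problem.

**Theorem 5:** There is an algorithm which, given a family (1), a rational vector $c$, and an interval $I$ with rational or infinite endpoints, decides whether the problem

$$\text{maximize } cx\quad\text{s.t.}\quad t\in I\cap\mathbb Q,\ \ x\in S(t) \tag{9}$$

is infeasible or unbounded, and otherwise finds an optimal pair $(t,x)$. For affine families the same holds with $t$ ranging over all real points of $I$.

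**Proof:** By Theorem 4, we can restrict $t$ to any given finite union of windows and orbits by appending constraints in new variables. By Theorem 3, feasibility of the resulting family is decidable. In particular, we may build the condition $t\in I$ into (1) and decide whether (9) is feasible.

If it is, find a feasible pair $(\bar t,\bar x)$ by enumeration. Scale $c$ to be integer, and introduce a non-negative integer variable $x_0$ with $cx-x_0=c\bar x$. The problem is now to maximize $x_0$. Let $J(t)$, $B$ and $X$ refer to this enlarged family.

The set $\{t\mid 0\notin J(t)\}$ is a computable finite union of algebraic points and open intervals with algebraic or infinite endpoints. We can therefore decide whether it contains a feasible rational $t$. If it does, $K(t)$ contains an integer vector with $x_0>0$, and (9) is unbounded.

Otherwise $x_0$ is bounded on $S(t)$ for each rational $t$, and $x_0\le B$ when $t\notin X$. Theorem 2(b), applied to each orbit in $X$, then decides whether (9) is bounded.

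If it is bounded, test feasibility with the added constraint $x_0\ge v$ for $v=1,2,\dots$ until the test fails. This gives the optimal value, and an optimal pair is found by enumeration.

In an affine family, an irrational $t$ contributes only the points of $S^*$. These are feasible at every rational point of $I$, which proves the last assertion. ∎

Integer programming with quadratic constraints is undecidable in general [14]. Theorem 5 gives a decidable class in which the number of quadratic equations is arbitrary.

**Corollary 2:** Let $P$ be a rational polyhedron, and let $R(x)$ be a matrix with two rows whose entries are rational affine functions of $x$. One can decide whether $P$ contains an integer point at which all $2\times2$ minors of $R(x)$ vanish, and one can optimize a rational linear function over these points.

**Proof:** The minors vanish if and only if the second row is zero, or the first row is $t$ times the second for a rational $t$. The first case is an ordinary integer program. After the introduction of integer slack variables and the splitting of unrestricted variables, the second is an instance of (9). ∎

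## 5. Limits of the Results

For a single system of equations, irrational data do not enlarge the class of feasible sets [17]. In the presence of a real parameter, the rational independence behind that fact leads to undecidability. (The proof packs several multipliers into two, a device used in [2] and [12].)

**Theorem 6:** No algorithm decides whether $A(t)x=b(t)$ has a solution with $t$ real and $x$ non-negative integer, in either of the following cases:

(a) the data are integer polynomials in $t$ of degree at most two;

(b) the data are affine in $t$, with coefficients in $\mathbb Z[\sqrt2]$.

Moreover, the feasibility problem of Corollary 2 is undecidable for matrices with three rows.

**Proof:** By the unsolvability of Hilbert's tenth problem [16], no algorithm decides whether a system of integer linear equations and equations $z_i=x_iy_i$ $(i=1,\dots,s)$ has a solution in non-negative integers. Introduce non-negative integer variables $a,a',y_0,w_{ij}$. Replace the product equations by the following conditions, for $1\le i\le s$ and $0\le j\le s$:

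$$a,\ a'\text{ odd},\qquad a\ge3,\qquad x_i<a,\qquad y_j<a,\qquad w_{ij}<a^2,$$

$$a'=\sum_{j=0}^sy_ja^{2j},\qquad a'x_i=\sum_{j=0}^sw_{ij}a^{2j},\qquad z_i=w_{ii}.$$

Since $x_iy_j<a^2$, uniqueness of expansions in base $a^2$ gives $w_{ij}=x_iy_j$. Conversely, a solution of the original system extends to the new one if we take $a$ large and odd, and choose $y_0\in\{0,1\}$ to make $a'$ odd.

By Horner's rule and the use of auxiliary variables, the new system can be written as a set of linear equations together with conditions of the form

$$u'=au,\qquad u''=a'u . \tag{10}$$

For (a), add the equation $t^2=at+a'$, and replace each condition (10) by $t^2u=tu'+u''$. The polynomial $z^2-az-a'$ has real roots, and they are irrational because $a$ and $a'$ are odd. The replacement says that $(au-u')t+(a'u-u'')=0$, and so it is equivalent to (10).

For (b), add $t=a+\sqrt2\,a'$, and replace each condition (10) by $tu=u'+\sqrt2\,u''$.

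Finally, the conditions (10) hold exactly when the matrix formed by the column $(1,a,a')^T$ and all the columns $(u,u',u'')^T$ has rank one. ∎

We turn last to affine families of inequalities. The slack of an inequality involving $t$ need not be an integer, so the divisibility argument in Theorem 1 is not available. We do not know whether this case is decidable.

It does contain a classical problem of Diophantine approximation. Roth's theorem [18] states that, for a real algebraic irrational $\alpha$, any $\mu>2$ and any $C>0$, only finitely many fractions satisfy $|\alpha-p/q|\le Cq^{-\mu}$. Its proof gives no means of bounding these fractions.

**Theorem 7:** Suppose that an algorithm decides whether a system $(A_0+tA_1)x\le b_0+tb_1$ with integer data has a solution with $t$ real and $x$ non-negative integer. Then, given a real algebraic irrational $\alpha$ and a rational $\mu>2$, one can compute $\kappa>0$ such that $|\alpha-p/q|\ge\kappa q^{-\mu}$ for all fractions $p/q$.

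**Proof:** Let $\mu=k/e$ with $k,e$ positive integers, and let $f$ be an integer minimal polynomial of $\alpha$. Write $f(t)^e=\sum_{i=0}^Ng_it^i$, adding zero coefficients if necessary so that $N\ge k$. Choose an integer $R\ge|\alpha|+1$, and put $H=NR^N\sum_i|g_i|$.

For rationals $r<\alpha<r'$ with $r'-r\le1$, consider the following system in unrestricted integer variables:

$$\begin{aligned}
&x_0\ge1,\qquad rx_0\le x_1\le r'x_0,\qquad\Big|\sum_ig_ix_i\Big|\le H+1,\\
&x_{i+1}=tx_i\quad(0\le i<k),\qquad|x_{i+1}-tx_i|\le1\quad(k\le i<N).
\end{aligned} \tag{11}$$

After splitting the variables, it has the form required by the algorithm. For $t\in[r,r']$, the second line implies $|x_i-t^ix_0|\le NR^N$ for every $i$, and hence

$$\Big|\sum_ig_ix_i-f(t)^ex_0\Big|\le H . \tag{12}$$

A solution of (11) has $t=p/q\in[r,r']$, and $q^k$ divides $x_0$. By (12), $|f(t)|^eq^k\le2H+1$. Since $\alpha$ is a simple root of $f$, Roth's theorem allows only finitely many such fractions near $\alpha$. Thus (11) is infeasible once $[r,r']$ is short enough, and the assumed algorithm can find such an interval.

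If a fraction $t=p/q$ in this interval satisfied $|f(t)|\le q^{-\mu}$, then by (12) the values $x_0=q^k$, $x_{i+1}=\lfloor tx_i\rfloor$ would solve (11). Hence $|f(p/q)|>q^{-\mu}$ for every fraction in the interval. An upper bound for $|f'|$ on $[r,r']$ and a positive lower bound for the distance from $\alpha$ to the endpoints now give $\kappa$. ∎

Rational inequalities that do not involve $t$ cause no such difficulty, since they can be converted into equations with integer slack variables. Theorems 3, 4 and 5 therefore remain valid when any number of them are added to (1).
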